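# An interior point algorithm for general LCPs with certificates in a prescribed hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Illés, Nagy and Terlaky showed that, in time polynomial in the input length and a threshold $\tilde\kappa$, one can solve a rational linear complementarity problem, solve its dual, or conclude that its matrix $M$ is not $\mathcal P_*(\tilde\kappa)$. In one branch this conclusion has no explicit witness. We give an algorithm that also receives an arbitrary rational vector $a$ and, if it solves neither problem, returns one of two explicit certificates. The first shows that $M$ is neither sufficient, nor copositive-plus, nor strictly semimonotone. The second consists of at most $n$ vectors orthogonal to $a$. It shows that $D(M+ab^T)$ is not $\mathcal P_*(\tilde\kappa)$ for any positive diagonal matrix $D$ and any vector $b$. The running time is $(1+\tilde\kappa)^2$ times a polynomial in the input length, and the first factor drops to $1+\tilde\kappa$ when $a=0$. With two prescribed vectors in place of one, the task is PPAD-hard.

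**Keywords:** linear complementarity problem, EP theorem, $\mathcal P_*(\kappa)$-matrix, rank-one perturbation, interior point method, rescaling.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* (LCP) asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0, \tag{1}$$

where the product is taken coordinatewise. Its *dual* (DLCP) asks for vectors $u,z$ with

$$u+M^Tz=0,\qquad q^Tz=-1,\qquad uz=0,\qquad u,z\ge0. \tag{2}$$

A solution of (2) shows that even the linear constraints of (1) cannot be met.

Deciding whether (1) is solvable is NP-complete, so efficient algorithms rely on properties of $M$. For interior point methods the usual property is membership in the class $\mathcal P_*(\kappa)$ of Kojima, Megiddo, Noma and Yoshise [11], which is hard to test. The existentially polynomial-time (EP) theorems of Cameron and Edmonds [3] suggest accepting every input and justifying every failure. Fukuda, Namiki and Tamura [7] did this for LCPs with a pivot algorithm. Illés, Nagy and Terlaky obtained a polynomial version.

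**Theorem 1** ([10, Theorem 27]) *For rational $M$, $q$ and a threshold $\tilde\kappa$, one can solve the LCP, solve the DLCP, or conclude that $M\notin\mathcal P_*(\tilde\kappa)$, in time polynomial in the input length and $\tilde\kappa$.*

Two recent papers improve the dependence on the *handicap*, the least $\kappa$ with $M\in\mathcal P_*(\kappa)$. E.-Nagy and Végh [6] replace it by its infimum over all positive row scalings of $M$. Ma, Végh and Vladu [12] reduce the linear dependence to a square root. Both guarantee a solution of a feasible LCP only when $M$ is sufficient.

We strengthen the third outcome of Theorem 1. As noted in [10], one branch of its proof gives only indirect evidence. The outcome is also weak in itself, since it can occur when rescaling the rows, or changing a single row, would make $M$ positive semidefinite.

Our main result is Theorem 19. The algorithm receives rational $M$, $q$, $\tilde\kappa$ and a rational vector $a$ chosen by the user. If it solves neither (1) nor (2), it returns an explicit certificate of one of the following statements:

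- $M$ is neither sufficient, nor copositive-plus, nor strictly semimonotone;
- for every positive weighting of the coordinates, the $\mathcal P_*(\tilde\kappa)$ inequality for $M^T$ fails at a vector orthogonal to $a$.

Taking $a=0$ supplies the missing witness in Theorem 1. Taking $a\ne0$ enlarges the class of problems that are certain to be solved. It now contains every $M$ in one of the three classes above such that $D(M+ab^T)\in\mathcal P_*(\tilde\kappa)$ for some positive diagonal $D$ and some $b$. Neither $D$ nor $b$ has to be known, and $M$ may have negative principal minors.

There are two limitations. The vector $a$ must be supplied. Also, the running time is quadratic in $\tilde\kappa$ (linear for $a=0$), up to logarithmic factors, so we do not improve the exponent of [12].

The closest use of rank-one structure is the binary search of Adsul, Garg, Mehta, Sohoni and von Stengel [1] for rank-1 games. See also [18] for quadratic programs with one negative eigenvalue. If $b$ were known, or if $a$ were the $i$th unit vector, one could likewise bisect on $b^Tx$ or on $x_i$. In general we have no such parameter. Instead, we let the Newton steps move $q$ along $a$, and bisect between two whole trajectories whose final displacements have opposite signs. A similar device is used to track basin boundaries in dynamical systems [15]. The idea of learning a row scaling from failed runs is due to [6]. In place of their ellipsoid method we halve one weight at a time, in the spirit of Chubanov [4], and extract a certificate from the weights.

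Section 2 introduces the matrix classes and the certificates. Section 3 develops the algorithm for problems on a box, where no assumption on the matrix is needed. Section 4 derives the theorem for general LCPs and shows two limits on extending it. The Appendix lists the standard facts that we use.

**Notations:**
Products, quotients, powers and scalar functions of vectors act coordinatewise. We write $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, $p^+=\max(p,0)$ and $p^-=\max(-p,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $a^\perp=\{z:a^Tz=0\}$. Throughout, $\tilde\kappa\ge0$ is rational and $\beta=1+4\tilde\kappa$. Running times count bit operations.

## 2 Matrix classes and certificates

**Definition 2** *Let $\kappa\ge0$. A matrix $M$ belongs to $\mathcal P_*(\kappa)$ if*

$$x^TMx+4\kappa\,e^T\big(x(Mx)\big)^+\ge0\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

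*A vector violating (3) is a* $\kappa$-witness *of $M$.*

**Definition 3** *A matrix $M$ is*

- sufficient *if $x(Nx)\le0$ implies $x(Nx)=0$, both for $N=M$ and for $N=M^T$;*
- copositive-plus *if every $x\ge0$ satisfies $x^TMx\ge0$, with equality only when $(M+M^T)x=0$;*
- strictly semimonotone *if every nonzero $x\ge0$ has an index $i$ with $x_i(Mx)_i>0$.*

*We denote the union of these three classes by $\mathcal C$.*

A matrix is sufficient exactly when it lies in $\mathcal P_*(\kappa)$ for some $\kappa$ [9, 11, 16]. Each of the three classes is closed under transposition; for the last one see [5, Section 3.9].

Our first certificate is a version, with one vector nonnegative, of the obstruction to sufficiency in [6, Theorem 1.4].

**Definition 4** *A* ray certificate *of $M$ is a pair $(r,v)$ with*

$$r\ge0,\qquad r(Mr)\le0,\qquad 0\ne r(Mv)+v(Mr)\le0. \tag{4}$$

**Lemma 5** *If $M$ or $M^T$ has a ray certificate, then $M\notin\mathcal C$. For rational data, a ray certificate of $M$ yields a $\tilde\kappa$-witness of $M$ in polynomial time.*

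**Proof:** It is enough to consider a certificate of $M$. Put $c_1=-v^T(M+M^T)r$, which is positive by (4), and $c_2=\|v(Mv)\|_1$. For $x=r+\theta v$ with $\theta>0$ we have

$$e^T\big(x(Mx)\big)^+\le\theta^2c_2,\qquad x^TMx\le-\theta c_1+\theta^2c_2.$$

Thus $x$ is a $\tilde\kappa$-witness for $\theta=c_1/(1+\beta c_2)$. This works for every $\tilde\kappa$, so $M$ is not sufficient.

If $M$ were copositive-plus, then $r^TMr\le0$ would give $(M+M^T)r=0$, contradicting $c_1>0$. Finally, $r\ne0$, so $r$ shows that $M$ is not strictly semimonotone. ■

Väliaho [17] proved that transposition preserves $\mathcal P_*(\kappa)$. We need a constructive form, which follows the operator norm argument of [12].

**Lemma 6** *If $N^T$ has a $\kappa$-witness, then so does $N$. For rational data the second witness can be computed from the first in polynomial time.*

**Proof:** For a positive diagonal matrix $H=\operatorname{diag}(h)$ consider the quadratic form

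$$Q_N(x)=x^TNx+\kappa\sum_i\frac{(h_ix_i+(Nx)_i)^2}{h_i}.$$

The $i$th summand is at least $4(x_i(Nx)_i)^+$, so any $x$ with $Q_N(x)<0$ is a witness of $N$. If $x_i(Nx)_i\neq0$, equality holds for $h_i=|(Nx)_i/x_i|$. If $x_i(Nx)_i=0$, the summand is $h_ix_i^2$ or $(Nx)_i^2/h_i$, and it can be made as small as we wish. Hence from a witness $z$ of $N^T$ we can compute $H$ with $Q_{N^T}(z)<0$.

With $\bar N=H^{-1/2}NH^{-1/2}$ and $\xi=H^{1/2}x$,

$$4Q_N(x)=(1+4\kappa)\|(I+\bar N)\xi\|^2-\|(I-\bar N)\xi\|^2.$$

So $Q_N$ is nonnegative exactly when $I+\bar N$ is nonsingular and $\|(I-\bar N)(I+\bar N)^{-1}\|^2\le1+4\kappa$. The two factors commute, so this condition is invariant under transposition. Therefore $Q_N$ takes a negative value, and Lemma 24(ii) finds one. ■

For the second certificate, put

$$p(z)=z(M^Tz),\qquad g(z)=\beta\,p(z)^+-p(z)^-.$$

Then $z$ is a $\tilde\kappa$-witness of $M^T$ exactly when $e^Tg(z)<0$.

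**Definition 7** *A* scaling certificate *of $M$ in a subspace $\mathcal H$, for the threshold $\tilde\kappa$, consists of at most $n$ vectors $z^i\in\mathcal H$ and numbers $\alpha_i\ge0$ such that*

$$0\ne\sum_i\alpha_i\,g(z^i)\le0. \tag{5}$$

For every $d>0$, taking the scalar product of (5) with $d$ shows that $d^Tg(z^i)<0$ for some $i$. One certificate thus refutes all weightings at once.

**Lemma 8** *Let $D$ denote an arbitrary positive diagonal matrix of the appropriate order.*

*(i) If $M$ has a scaling certificate in $a^\perp$, then $D(M+ab^T)\notin\mathcal P_*(\tilde\kappa)$ for every $b\in\mathbb R^n$.*

*(ii) Suppose all vectors of a scaling certificate vanish on an index set $\mathcal X$. Let $M'$ arise from $M$ by deleting the rows and columns in $\mathcal X$. Then $DM'\notin\mathcal P_*(\tilde\kappa)$.*

**Proof:** (i) Choose $z=z^i$ with $e^TD^{-1}g(z)<0$, and put $N=D(M+ab^T)$ and $\zeta=D^{-1}z$. Since $a^Tz=0$, we have $\zeta(N^T\zeta)=D^{-1}p(z)$. So $\zeta$ is a $\tilde\kappa$-witness of $N^T$, and Lemma 6 applies.

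(ii) Dropping the coordinates in $\mathcal X$ gives a scaling certificate of $M'$. Apply (i) with $a=0$. ■

## 3 An interior point algorithm in EP form

We first work on a box. For a matrix $N$ and a vector $c$, call $y\in[-1,1]^n$ an *$\eta$-solution* of the *box problem* $BP(N,c)$ if $w=Ny+c$ satisfies

$$(y+e)w\le\eta e,\qquad (y-e)w\le\eta e. \tag{6}$$

A *solution* is a $0$-solution. For a solution, $w_i>0$ forces $y_i=-1$ and $w_i<0$ forces $y_i=1$.

In Sections 3.1 and 3.2 the input consists of rational $N,c,a$, an integer $K\ge2$ and rational tolerances $\eta,\gamma\in(0,1)$. We look for an $\eta$-solution, or for a vector $\zeta$ with

$$|a^T\zeta|\le\gamma\|\zeta\|,\qquad e^T\big(\zeta(N^T\zeta)\big)^->K^2\,e^T\big(\zeta(N^T\zeta)\big)^+. \tag{7}$$

Section 3.3 makes both outcomes exact.

### 3.1 The Newton step

Let $B_0\ge1$ be an integer of polynomial length that bounds $\|N\|$, $\|c\|$ and $\|a\|$. Set

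$$\tau=\frac1{1000K^2},\qquad \Theta=\lceil B_0/\gamma\rceil,\qquad R=2000K^2\lceil\sqrt n\,\rceil.$$

Let $J$ be the least positive integer with

$$2^J\ge2/\eta,\qquad 2^J\tau\ge B_0\big(1+(2JR+1)\Theta\big). \tag{8}$$

Then $J=O(\log(nKB_0/(\eta\gamma)))$. We use *levels* $k=0,\dots,m$, where $m=2JR$. For $k=jR+i$ with $0\le i<R$, put $\nu_k=2^{j-J}(1+i/R)$. Thus

$$\nu_0=2^{-J},\qquad \nu_m=2^J,\qquad 1<\frac{\nu_{k+1}}{\nu_k}\le1+\frac{\tau}{2\sqrt n}.$$

For $y\in(-1,1)^n$ and $t\in\mathbb R$ define

$$\phi(y)=\frac e{e-y}-\frac e{e+y},\qquad \sigma(y)=e-|y|,\qquad F_k(y,t)=\nu_k(Ny+c+ta)+\phi(y).$$

The equation $F_k(y,t)=0$ describes a central point of $BP(N,c+ta)$ with barrier parameter $1/\nu_k$. Our local norm and centrality measure are

$$\|h\|_y=\|h/\sigma(y)\|,\qquad \delta_k(y,t)=\|\sigma(y)F_k(y,t)\|.$$

Direct calculation gives

$$\sigma(y)\phi(y)=\frac{2y}{e+|y|},\qquad \sigma(y)^2\phi'(y)\ge e. \tag{9}$$

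A point $(y,t)$ is *admissible at level $k$* if $y\in(-1,1)^n$, $|t|\le(m+1+k)\Theta$ and $\delta_k(y,t)\le2\tau$.

**Lemma 9** *Let $\|h\|_y\le\lambda\le1/2$ and $\rho_y(h)=\phi(y+h)-\phi(y)-\phi'(y)h$. Then*

$$(1-\lambda)\sigma(y)\le\sigma(y+h)\le(1+\lambda)\sigma(y),\qquad \|\sigma(y)\rho_y(h)\|\le2\lambda^2.$$

**Proof:** The first claim is the triangle inequality. The $i$th coordinate of $\rho_y(h)$ equals

$$\frac{h_i^2}{(1-y_i)^2(1-y_i-h_i)}-\frac{h_i^2}{(1+y_i)^2(1+y_i+h_i)}.$$

Both terms lie in $[0,\,2h_i^2/\sigma_i^3]$, which gives the second claim. ■

To control the size of the numbers, put $Z=2^JB_0(n+1+(2m+1)\Theta)$, and let $\ell$ be the least integer with $2^\ell\ge6nZ/\tau$.

We now define $\mathrm{Step}_k$ at a point $(y,t)$ admissible at level $k<m$. With $S=\operatorname{diag}(\sigma(y))$ and $\nu=\nu_{k+1}$, form

$$A=S\big(\nu N+\operatorname{diag}(\phi'(y))\big)S,\qquad \hat a=\Theta\nu Sa,\qquad W=AA^T+\hat a\hat a^T.$$

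If $W-K^{-2}I$ is not positive semidefinite, the step *fails*. Otherwise we compute

$$\pi=-W^{-1}SF_{k+1}(y,t),\qquad \Delta y=SA^T\pi,\qquad \Delta t=\Theta\,\hat a^T\pi. \tag{10}$$

The step returns $(y+\Delta y,\,t+\Delta t)$, with each coordinate rounded to a nearest multiple of $2^{-\ell}$ by a fixed rule. Formula (10) is the least norm Newton step for an underdetermined system [2].

The next lemma shows how the extra variable $t$ forces the vector obtained from a failure to lie near $a^\perp$.

**Lemma 10** *If the step fails, a vector $\zeta$ satisfying (7) can be computed in polynomial time.*

**Proof:** Lemma 24(ii) gives $\xi$ with $\|A^T\xi\|^2+(\hat a^T\xi)^2<\|\xi\|^2/K^2$. Put $f=A^T\xi$ and $\zeta=S\xi$. By (9),

$$\nu\,\zeta_i(N^T\zeta)_i=\xi_if_i-\sigma_i^2\phi'(y_i)\xi_i^2\le\xi_if_i-\xi_i^2\le f_i^2/4.$$

Summing these inequalities and using $K\ge2$, we obtain

$$\nu\,e^T\big(\zeta(N^T\zeta)\big)^+\le\frac{\|\xi\|^2}{4K^2},\qquad \nu\,\zeta^TN^T\zeta\le-\frac{\|\xi\|^2}2.$$

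This proves the second inequality in (7).

It also gives $\|\xi\|^2\le2\nu B_0\|\zeta\|^2$. As $\|\zeta\|\le\|\xi\|$, it follows that $\|\xi\|\le2\nu B_0\|\zeta\|$. Therefore

$$|a^T\zeta|=\frac{|\hat a^T\xi|}{\Theta\nu}\le\frac{\|\xi\|}{K\Theta\nu}\le\frac{B_0}{\Theta}\|\zeta\|\le\gamma\|\zeta\|.\qquad ■$$

**Lemma 11** *If the step does not fail, its result $(y',t')$ is admissible at level $k+1$, and*

$$\delta_{k+1}(y',t')\le\tau,\qquad \|y'-y\|_y\le4K\tau,\qquad |t'-t|\le\Theta.$$

**Proof:** Write $\nu_{k+1}=(1+\vartheta)\nu_k$, so that $F_{k+1}=(1+\vartheta)F_k-\vartheta\phi$. By (9), $\|S\phi(y)\|\le\sqrt n$. Hence

$$\delta_{k+1}(y,t)\le2\tau(1+\vartheta)+\tau/2\le3\tau.$$

From (10) and $W\succeq K^{-2}I$ we get

$$\|\Delta y\|_y^2+(\Delta t/\Theta)^2=\pi^TW\pi\le(3K\tau)^2.$$

The step solves the linearized equation, so $F_{k+1}(y+\Delta y,t+\Delta t)=\rho_y(\Delta y)$. By Lemma 9, the centrality measure before rounding is at most $(1+3K\tau)\cdot18K^2\tau^2\le\tau/2$.

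Rounding moves the point by at most $n2^{-\ell}$ in the Euclidean norm. On the region $[-1,1]^n\times\{|t|\le(2m+1)\Theta\}$ we have $\nu_j\|Ny+c+ta\|\le Z$ at every level $j$. Admissibility of $(y,t)$ and (9) therefore give

$$1-\sigma_i=|y_i|\le|\sigma_i\phi(y_i)|\le\sigma_iZ+1/2,$$

so $\sigma_i\ge1/(4Z)$. The rounding error in $y$ thus has local norm at most $4Zn2^{-\ell}\le\tau$. This proves the bound on $y'-y$ and shows that $y'$ is interior. Also $|t'-t|\le3K\tau\Theta+1/2\le\Theta$.

By (9), the map $\sigma F_{k+1}$ is Lipschitz on the same region, with constant at most $Z+2^{J+1}B_0+2\le3Z$. So rounding changes $\delta_{k+1}$ by at most $3Zn2^{-\ell}\le\tau/2$. ■

### 3.2 The bracketing algorithm

Repeated steps lead to an approximate solution of $BP(N,c+ta)$, but with an uncontrolled value of $t$. We need $t=0$.

Given a point admissible at level $k$, apply $\mathrm{Step}_k,\dots,\mathrm{Step}_{m-1}$ to it. If no step fails, define the *sign* of the point to be $+$ when the final value of $t$ is nonnegative, and $-$ otherwise. The steps are deterministic, so a point and its successor have the same sign.

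The algorithm maintains two points of opposite signs whose $y$-parts are close. Their $t$-parts need not be close, because $F_k$ is affine in $t$.

---

**Bracketing algorithm**

**Input:** $N,c,a,K,\eta,\gamma$.

*If any step fails, including a step made to compute a sign, stop and return the vector of Lemma 10.*

**begin**
$\quad P:=(0,-(m+1)\Theta)$, $\ Q:=(0,(m+1)\Theta)$;
$\quad$**for** $k=0,\dots,m-1$ **do**
$\qquad P':=\mathrm{Step}_k(P)$, $\ Q':=\mathrm{Step}_k(Q)$;
$\qquad$**if** $k=m-1$ **then return** the $y$-part of the point of the segment $[P',Q']$ with $t=0$;
$\qquad$compute the signs of $P_j=P'+\frac j{16}(Q'-P')$, $j=0,\dots,16$, at level $k+1$;
$\qquad$choose $j$ such that $P_j$ has sign $-$ and $P_{j+1}$ has sign $+$;
$\qquad P:=P_j$, $\ Q:=P_{j+1}$;
$\quad$**end**
**end.**

---

Call an ordered pair of points $P,Q$ *close* if $\|y_Q-y_P\|_{y_P}\le K\tau$.

**Lemma 12** *Let $P,Q$ be close and admissible at level $k$, and suppose that neither step fails. Then every point of $[P',Q']$ is admissible at level $k+1$, and every pair $P_j,P_{j+1}$ is close.*

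**Proof:** Put $y=y_{P'}$ and $h=y_{Q'}-y_{P'}$. Since $K\tau\le1/2000$, Lemmas 9 and 11 give

$$\|h\|_y\le\frac{4K\tau+K\tau+(1+K\tau)4K\tau}{1-4K\tau}\le\lambda:=10K\tau\le\frac1{200}.$$

For $0\le\theta\le1$,

$$F_{k+1}\big((1-\theta)P'+\theta Q'\big)=(1-\theta)F_{k+1}(P')+\theta F_{k+1}(Q')+\rho_y(\theta h)-\theta\rho_y(h).$$

Both endpoints have centrality measure at most $\tau$. By Lemma 9, the measure at the intermediate point is at most

$$(1+\lambda)\Big(\frac\tau{1-\lambda}+4\lambda^2\Big)\le2\tau,$$

where we used $4\lambda^2=0.4\tau$. The other conditions of admissibility are convex. Finally, consecutive subdivision points have local distance at most $\lambda/(16(1-\lambda))\le K\tau$. ■

**Theorem 13** *The bracketing algorithm returns an $\eta$-solution of $BP(N,c)$ or a vector satisfying (7). Its running time is $K^4$ times a polynomial in the encoding length of its input, and its output has polynomial length. For $a=0$ the same task can be done with the factor $K^2$ in place of $K^4$.*

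**Proof:** The starting points have the same $y$-part, and they are admissible by (8). Suppose that no step fails. The $m$ steps of a trajectory change $t$ by at most $m\Theta$, so the starting points have signs $-$ and $+$. Their successors inherit these signs, so a suitable $j$ exists. By Lemma 12 and induction, $P,Q$ are always close and admissible, with signs $-$ and $+$.

At the last level $t_{P'}<0\le t_{Q'}$. The segment therefore contains an admissible point $(y,0)$. With $w=Ny+c$, this point satisfies

$$|2^Jw_i+\phi(y_i)|\le\frac1{\sigma_i}\le\frac1{1-y_i}+\frac1{1+y_i}.$$

Hence $-2/(1-y_i)\le2^Jw_i\le2/(1+y_i)$, and (6) follows from $2^J\ge2/\eta$.

The algorithm makes $O(m^2)=O(nK^4J^2)$ steps. Each is applied to a starting point, a rounded point, or a subdivision point between two rounded points. So the lengths of the numbers do not accumulate, and each step takes polynomial time. If $a=0$, then $t$ plays no role, and the single trajectory from $(0,0)$ suffices. It has $m$ steps. ■

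### 3.3 The rescaling algorithm

Now let $M$ and $a$ be integral and let $c$ be rational. We begin with a standard rounding lemma.

**Lemma 14** *One can compute a rational $\varepsilon\in(0,1)$ of polynomial length such that every rational $3\varepsilon$-solution of $BP(M,c)$ can be turned into a solution in polynomial time.*

**Proof:** Let $y$ be an $\omega^2$-solution and $w=My+c$. Put $\mathcal L=\{i:w_i>\omega\}$ and $\mathcal U=\{i:w_i<-\omega\}$. Consider the following linear system in $y'$, where $w'=My'+c$:

$$-e\le y'\le e;\qquad y'_{\mathcal L}=-e,\ w'_{\mathcal L}\ge0;\qquad y'_{\mathcal U}=e,\ w'_{\mathcal U}\le0;\qquad w'_i=0\ \ (i\notin\mathcal L\cup\mathcal U).$$

Its solutions solve the box problem. By (6), $y$ violates each constraint by at most $\omega$.

The least possible maximum violation is the value of a linear program. By Lemma 24(i), we can fix $\omega$ of polynomial length, independently of $\mathcal L$ and $\mathcal U$, so that this value is zero or exceeds $\omega$. The system is then feasible, and we solve it. Take $\varepsilon=\omega^2/3$. ■

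Let $B\ge1$ be an integer of polynomial length that bounds $\|M\|$ and $\|a\|$. Put $K=\lceil\sqrt{2n\beta}\,\rceil$. Let $\Gamma$ be the least power of two exceeding $(44n\beta B^3/\varepsilon)^2$, and put $\underline d=\Gamma^{-n(n+1)}$.

---

**Rescaling algorithm**

**Input:** $M,c,a,\tilde\kappa$.

**begin**
$\quad d:=e$;
$\quad$**while** $\min_id_i>\underline d$ **do**
$\qquad D:=\operatorname{diag}(d)$;
$\qquad$apply Theorem 13 to $D^{-1}(M+\varepsilon I)$, $D^{-1}c$, $D^{-1}a$, with $K$, $\eta=\varepsilon$ and $\gamma=\underline d$;
$\qquad$**if** an $\varepsilon$-solution is found **then return** its rounding; *% Lemma 14*
$\qquad z:=D^{-1}\zeta$, where $\zeta$ is the vector found;
$\qquad$choose $i$ maximizing $d_i\,p_i(z)^-$;
$\qquad z^i:=z$, $\ d_i:=d_i/2$; *% any earlier $z^i$ is overwritten*
$\quad$**end**
$\quad$**return** the certificate of Lemma 16;
**end.**

---

The rounding is justified as follows. Since $d\le e$, an $\varepsilon$-solution of the scaled problem is an $\varepsilon$-solution of $BP(M+\varepsilon I,c)$. Since $|y_i(y_i\pm1)|\le2$, it is then a $3\varepsilon$-solution of $BP(M,c)$.

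**Lemma 15** *After every pass through the loop, for each $i$ with $d_i<1$, the stored vector $z=z^i$ is nonzero and satisfies*

$$|a^Tz|\le\underline d\,\|z\|,\qquad d_i\,p_i(z)^-\ge\beta\,d^Tp(z)^++\frac\varepsilon{2n}\,d^Tz^2. \tag{11}$$

**Proof:** Consider the pass in which $z$ is found, and write $p=p(z)$ and $\tilde p=p+\varepsilon z^2$. The first part of (7) gives $|a^Tz|\le\underline d\|Dz\|\le\underline d\|z\|$. The second part reads $d^T\tilde p^->K^2d^T\tilde p^+$, so $z\ne0$. Since $\tilde p\ge p$, it also gives $-d^T\tilde p>(K^2-1)d^Tp^+$. Therefore

$$d^Tp^-=d^Tp^+-d^T\tilde p+\varepsilon\,d^Tz^2>K^2d^Tp^++\varepsilon\,d^Tz^2.$$

The chosen index contributes at least $1/n$ of the left side. As $K^2\ge2n\beta$, inequality (11) holds after $d_i$ is halved. Later changes of other weights can only decrease its right side. When $d_i$ changes again, $z^i$ is replaced. ■

The stored vectors do not yet form a certificate. They are only approximately orthogonal to $a$, and they may have positive products at indices for which no vector is stored. The last term of (11) leaves room to repair both defects.

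**Lemma 16** *If the loop ends without a solution, a scaling certificate in $a^\perp$ can be computed in polynomial time.*

**Proof:** All weights are powers of two, so now $\min_id_i=\underline d$.

*Choosing the support.* Sort the weights increasingly and append the number $1$. The $n$ ratios of consecutive terms have product $\Gamma^{n(n+1)}$. If $a\ne0$, let $j$ be an index of least weight among those with $a_j\ne0$. We choose one ratio.

- If $a\neq0$ and $d_j>\Gamma^n\underline d$, choose a ratio of at least $\Gamma$ in the part of the list between $\underline d$ and $d_j$.
- Otherwise, choose a ratio of at least $\Gamma^{n+1}$.

Let $\theta\le1$ be the larger term of the chosen ratio, and put $\mathcal I=\{l:d_l<\theta\}$. This set is nonempty, and a vector is stored for each of its members. Moreover,

$$d_l\le\theta/\Gamma\quad(l\in\mathcal I),\qquad d_l\ge\theta\quad(l\notin\mathcal I). \tag{12}$$

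In the first case $a_{\mathcal I}=0$. Thus, if $a_{\mathcal I}\ne0$, we are in the second case and $j\in\mathcal I$. Then

$$d_j^2\le(\theta\,\Gamma^{-n-1})(\Gamma^n\underline d)=\theta\,\underline d/\Gamma. \tag{13}$$

*Repairing the vectors.* Fix $i\in\mathcal I$ and let $z=z^i$. Obtain $\hat z$ by setting the coordinates outside $\mathcal I$ to zero and, if $a_{\mathcal I}\ne0$, subtracting $a_{\mathcal I}^Tz_{\mathcal I}/a_j$ from coordinate $j$. Then $a^T\hat z=0$.

By homogeneity, we may assume for the estimates that $d^Tz^2=1$. Then $\|z\|\le\underline d^{-1/2}$, and the part of $z$ outside $\mathcal I$ has norm at most $\theta^{-1/2}$. By (11),

$$|a_{\mathcal I}^Tz_{\mathcal I}|\le\underline d^{1/2}+B\theta^{-1/2}\le2B\theta^{-1/2}.$$

Put $h=\hat z-z$. Inside $\mathcal I$ this vector vanishes, except possibly at $j$ when $a_{\mathcal I}\ne0$. Since $a$ is integral, in that case $|h_j|\le2B\theta^{-1/2}$. In all cases,

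$$\|h\|\le3B\theta^{-1/2},\qquad \|\hat z\|\le4B\underline d^{-1/2}.$$

We have $p_l(\hat z)-p_l(z)=z_l(M^Th)_l+h_l(M^T\hat z)_l$. The Cauchy–Schwarz inequality, (12) and (13) give

$$\begin{aligned}
E:=\sum_{l\in\mathcal I}d_l\,|p_l(\hat z)-p_l(z)|
&\le\sqrt{\frac\theta\Gamma}\cdot\frac{3B^2}{\sqrt\theta}+\sqrt{\frac{\theta\underline d}\Gamma}\cdot\frac{2B}{\sqrt\theta}\cdot\frac{4B^2}{\sqrt{\underline d}}\\
&\le\frac{11B^3}{\sqrt\Gamma}<\frac\varepsilon{4n\beta}.
\end{aligned}$$

Outside $\mathcal I$ the vector $p(\hat z)$ vanishes. So (11) implies

$$d_i\,p_i(\hat z)^--\beta\,d^Tp(\hat z)^+\ge\frac\varepsilon{2n}-(1+\beta)E>0. \tag{14}$$

*Finding the multipliers.* Denote the repaired vectors by $\hat z^i$, $i\in\mathcal I$. Define a matrix $G$ indexed by $\mathcal I\times\mathcal I$ by

$$G_{ii}=p_i(\hat z^i)^-,\qquad G_{il}=-\beta\,p_l(\hat z^i)^+\quad(l\ne i).$$

By (14), $p_i(\hat z^i)<0$ and $Gd_{\mathcal I}>0$. Lemma 24(iii) shows that the solution of $G^T\alpha=e$ exists and is nonnegative. Also $g_l(\hat z^i)\le-G_{il}$ for all $i,l\in\mathcal I$. Hence $\sum_i\alpha_ig(\hat z^i)$ is at most $-1$ on $\mathcal I$ and zero elsewhere, which is (5). ■

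### 3.4 An EP theorem for box problems

**Theorem 17** *Let $M,c,a$ and $\tilde\kappa\ge0$ be rational, with total encoding length $L$. In time $(1+\tilde\kappa)^2L^{O(1)}$ one can compute one of the following, of length $L^{O(1)}$:*

*(1) a solution of $BP(M,c)$;*

*(2) a scaling certificate of $M$ in $a^\perp$ for the threshold $\tilde\kappa$.*

*For $a=0$ the time is $(1+\tilde\kappa)L^{O(1)}$.*

**Proof:** Multiplying $(M,c)$ and $a$ by positive integers changes neither outcome, so we may take $M$ and $a$ integral. The rescaling algorithm makes at most $n\log_2(1/\underline d)=L^{O(1)}$ passes. Each pass applies Theorem 13 to an input of length $L^{O(1)}$, with $K^2=O(n(1+\tilde\kappa))$. Lemmas 14 and 16 supply the outputs. ■

## 4 Solving general LCPs

### 4.1 The embedded model

As in [10], we use the embedding of Kojima et al. [11], which amounts to imposing a large upper bound on $x$. The indirect certificate of [10] arises when this bound has a nonzero multiplier. We show that a ray certificate can be computed in that case.

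For disjoint index sets $\mathcal L,\mathcal U$, let $\mathcal Q(\mathcal L,\mathcal U)$ be the polyhedron of pairs $(x,\vartheta)$ such that, with $s=Mx+q$,

$$0\le x\le\vartheta e;\qquad x_{\mathcal L}=0,\ s_{\mathcal L}\ge0;\qquad x_{\mathcal U}=\vartheta e,\ s_{\mathcal U}\le0;\qquad s_i=0\ \ (i\notin\mathcal L\cup\mathcal U).$$

By Lemma 24(i), we can compute a positive integer $\Omega$ of polynomial length that exceeds the maximum of $\vartheta$ on each of these polyhedra for which the maximum exists. Put

$$c=Me+\frac2\Omega\,q. \tag{15}$$

**Lemma 18** *Let $M,q$ be rational. Given a rational solution $y$ of $BP(M,c)$ and a rational vector $\bar x\ge0$ with $\bar s=M\bar x+q\ge0$, one can compute in polynomial time a solution of the LCP or a ray certificate of $M$.*

**Proof:** Let $x=\frac\Omega2(y+e)$. Then $s=Mx+q=\frac\Omega2(My+c)$. Put $\mathcal L=\{i:s_i>0\}$ and $\mathcal U=\{i:s_i<0\}$, so that $(x,\Omega)\in\mathcal Q(\mathcal L,\mathcal U)$. If $\mathcal U$ is empty, then $(x,s)$ solves (1).

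Suppose $\mathcal U\neq\emptyset$. By the choice of $\Omega$, the variable $\vartheta$ is unbounded on this polyhedron. Linear programming therefore finds a recession direction $(r,1)$, that is, a vector $r$ with

$$0\le r\le e;\qquad r_{\mathcal L}=0,\ (Mr)_{\mathcal L}\ge0;\qquad r_{\mathcal U}=e,\ (Mr)_{\mathcal U}\le0;\qquad (Mr)_i=0\ \ (i\notin\mathcal L\cup\mathcal U).$$

In particular $r(Mr)\le0$. If this product is nonzero, then $(r,r)$ is a ray certificate.

Otherwise $(Mr)_{\mathcal U}=0$, and we put $v=x-\bar x$. The vector $Mr$ is nonnegative and supported on $\mathcal L$, where $v_i=-\bar x_i\le0$. Hence $v(Mr)\le0$. The vector $r$ is supported outside $\mathcal L$, where $(Mv)_i=s_i-\bar s_i\le0$. Hence $r(Mv)\le0$, with strict inequality on $\mathcal U$. So $(r,v)$ satisfies (4). ■

### 4.2 Adding the dual problem

Following [10], we settle the linear constraints first. This gives the main result.

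**Theorem 19** *Let $M\in\mathbb Q^{n\times n}$, $q,a\in\mathbb Q^n$ and a rational $\tilde\kappa\ge0$ be arbitrary, with total encoding length $L$. A deterministic algorithm computes, in time $(1+\tilde\kappa)^2L^{O(1)}$, one of the following:*

*(1) a solution of the LCP;*

*(2) a solution of the DLCP;*

*(3) a ray certificate of $M$ or $M^T$, which proves that $M$ is neither sufficient, nor copositive-plus, nor strictly semimonotone;*

*(4) a scaling certificate of $M$ in $a^\perp$, which proves that $D(M+ab^T)\notin\mathcal P_*(\tilde\kappa)$ for every positive diagonal $D$ and every $b\in\mathbb R^n$.*

*The output has length $L^{O(1)}$ and can be checked in time $L^{O(1)}$. For $a=0$ the running time is $(1+\tilde\kappa)L^{O(1)}$.*

**Proof:** By Farkas' lemma, linear programming gives either $\bar x\ge0$ with $M\bar x+q\ge0$, or $z\ge0$ with $M^Tz\le0$ and $q^Tz=-1$.

Consider the second case. If $z(M^Tz)=0$, then $(-M^Tz,z)$ solves the DLCP. If not, $(z,z)$ is a ray certificate of $M^T$.

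In the first case, apply Theorem 17 with $c$ from (15). It returns outcome (4) or a solution of the box problem. Lemma 18 turns the latter into outcome (1) or (3).

The meaning of the certificates is given by Lemmas 5 and 8. Every output is checked by substitution into its defining conditions. ■

The first consequence removes the indirect case of Theorem 1.

**Corollary 20** *For rational $M,q$ and $\tilde\kappa\ge0$ of total length $L$, one can compute a solution of the LCP, a solution of the DLCP, or a $\tilde\kappa$-witness of $M$, in time $(1+\tilde\kappa)L^{O(1)}$. The output has length $L^{O(1)}$.*

**Proof:** Take $a=0$. In outcome (3), Lemma 5 gives a witness of $M$ or $M^T$. In outcome (4), some $z^i$ has $e^Tg(z^i)<0$ and is a witness of $M^T$. Lemma 6 converts witnesses of $M^T$ into witnesses of $M$. ■

The second consequence describes a class on which the algorithm cannot fail.

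**Corollary 21** *Let $M,q,a$ be rational, of total length $L$, with $M\in\mathcal C$. Suppose that $D(M+ab^T)\in\mathcal P_*(\kappa)$ for some positive diagonal $D$, some $b\in\mathbb R^n$ and some $\kappa\ge0$. Given only $M,q,a$, one can solve the LCP or the DLCP in time*

$$(1+\kappa)^2\big(L+\log(2+\kappa)\big)^{O(1)}.$$

**Proof:** Apply Theorem 19 with $\tilde\kappa=1,2,4,\dots$ in turn. Outcome (3) never occurs, and outcome (4) is impossible once $\tilde\kappa\ge\kappa$. ■

For example, let $M_0$ have positive principal minors and let $a,b\ge0$. Then $M_0$ is strictly semimonotone [5], and so is $M_0+ab^T$. Corollary 21 applies with the handicap of any row scaling of $M_0$, and $b$ affects the running time only through $L$.

To see that this goes beyond the optimized handicap of [6], we use a known fact: *a triangular matrix $T$ with unit diagonal has a row scaling in $\mathcal P_*(0)$*. Indeed, let $T$ be lower triangular and $H=\operatorname{diag}(1,\theta,\dots,\theta^{n-1})$. Then $HTH^{-1}\to I$ as $\theta\downarrow0$, so $H^2T=H(HTH^{-1})H$ is positive definite for small $\theta$. The upper triangular case follows by reversing the indices.

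Now let $n\ge3$ and $\alpha>1$, and define $(Mx)_i=x_i+\alpha x_{i+1}$, with indices modulo $n$. This matrix is strictly semimonotone, and $M-\alpha e_ne_1^T$ is triangular. Corollary 21 applies with $a=e_n$ and $\kappa=0$.

- For even $n$ we have $\det M=1-\alpha^n<0$, so $M$ is not sufficient.
- For odd $n$ all principal minors are positive, but every row scaling has a large handicap. Given weights $d>0$, choose $i$ with $d_{i+1}\le d_i$. The vector $e_{i+1}-\frac\alpha2e_i$ shows that $\operatorname{diag}(d)M\in\mathcal P_*(\kappa)$ requires $1+4\kappa\ge\alpha^2/4$.

### 4.3 Limits of the result

Both statements below use the encoding of piecewise linear circuits by LCPs, as in Mehta [13]. The first is essentially her reduction, read in our terms.

Consider a circuit with inputs $\lambda$, rational constants, and gates for maximum, addition and multiplication by rational constants. Since $\max(u,v)=u+(v-u)^+$, it can be written as a sequence

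$$x_j=\ell_j(\lambda,x_1,\dots,x_{j-1})^+.$$

Here the $\ell_j$ and the outputs are affine functions of polynomial encoding length. The $j$th equation says that $x_j$ and $s_j=x_j-\ell_j$ are nonnegative and complementary.

The block of the LCP matrix belonging to the gates is triangular with unit diagonal. By Lemma 8(ii), no scaling certificate can vanish on the input coordinates, whatever rows we attach to the inputs.

**Proposition 22** *If the vectors in outcome (4) must be orthogonal to two prescribed vectors, then producing one of the outcomes of Theorem 19 is PPAD-hard, even for $\tilde\kappa=0$.*

**Proof:** Let a circuit compute $f:[0,1]^2\to[0,1]^2$. For $k=1,2$, append a gate $o_k=(1-f_k)^+$, and attach to $\lambda_k$ the slack $\lambda_k+o_k-1$. At an LCP solution, $\lambda_k=(1-o_k)^+\in[0,1]$, and hence $\lambda=f(\lambda)$. Conversely, a fixed point gives an LCP solution. So Brouwer's theorem excludes outcome (2).

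The matrix is strictly semimonotone. If a nonnegative vector has a positive input coordinate, that coordinate has a positive product. Otherwise its first positive gate coordinate does. This excludes outcome (3).

Prescribing the two unit vectors of the inputs excludes outcome (4). The output must therefore contain a fixed point of $f$, and Theorem 25 applies. ■

**Proposition 23** *Deciding solvability of the LCP is NP-hard for matrices that have no scaling certificate in $e_1^\perp$ for $\tilde\kappa=0$. Hence outcome (3) cannot be omitted from Theorem 19 unless $\mathrm P=\mathrm{NP}$.*

**Proof:** Take a subset sum instance with integers $w_1,\dots,w_k$ and target $w_0$. Use a single input $\lambda$, placed first. Put $u_0=\lambda$ and

$$b_j=(3u_{j-1}-1)^+-(3u_{j-1}-2)^+\in[0,1],\qquad u_j=3u_{j-1}-2b_j.$$

For $\chi\in\{0,1\}^k$, the input $\lambda=\sum_j2\chi_j3^{-j}$ gives $b=\chi$. So the nonnegative function

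$$f(\lambda)=\sum_{j=1}^k\min(b_j,1-b_j)+\Big|\sum_{j=1}^kw_jb_j-w_0\Big|$$

has a zero with $\lambda\ge0$ exactly when the instance is solvable. Encode its circuit and attach to $\lambda$ the slack $-f$. The resulting LCP is solvable exactly when such a zero exists. ■

## 5 Summary

Every failure in the EP theorem of Illés, Nagy and Terlaky can be justified by an explicit certificate of polynomial length. The certificate either excludes three classical matrix classes, or refutes the $\mathcal P_*(\tilde\kappa)$ inequality for all scalings within a hyperplane chosen in advance. For matrices in those classes, the handicap that governs the running time may therefore be minimized over all row scalings and all perturbations $ab^T$ with the given vector $a$.

A second prescribed vector makes the task PPAD-hard, and omitting the ray certificate makes it NP-hard. We leave open whether a suitable $a$ can be found efficiently when one exists, and whether the square root dependence of [12] can be attained in Theorem 19.

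## 6 Appendix

The following known results are used above.

**Lemma 24**

*(i) ([14, Chapters 10 and 13]) Rational linear programs can be solved in polynomial time. There is a fixed polynomial $\psi$ such that a finite nonzero optimal value of a linear program of encoding length at most $L$ has absolute value strictly between $2^{-\psi(L)}$ and $2^{\psi(L)}$.*

*(ii) ([8]) Given a rational symmetric matrix $Q$, symmetric Gaussian elimination either confirms that $Q$ is positive semidefinite or finds a rational $\xi$ with $\xi^TQ\xi<0$, in polynomial time.*

*(iii) ([5, Section 3.11]) If a square matrix $G$ has nonpositive off-diagonal entries and $Gd>0$ for some $d>0$, then $G$ is nonsingular and $G^{-1}\ge0$.*

**Theorem 25** ([13, Theorem 14 of the full version]) *It is PPAD-hard to find a fixed point of a map $[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for maximum, addition and multiplication by rational constants.*
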